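# An all orders estimate for rough random field nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random field is *locally invariant*, in the sense of Anderes and Guinness, if its covariance has the form $K(x-y,\theta(x)-\theta(y))$. They proposed that this structure is the reason the quadratic estimate of gravitational lensing has so little bias. We prove that local invariance allows the bias to be cancelled to all orders, so that accurate estimation no longer requires quantitative smoothness of the nonstationarity. One realization of a Matérn-type field with Hurst index at most $1/2$ is observed on a grid of spacing $1/N$ in $[0,1]^d$, $d\ge2$. If the local spectrum determines $\nabla\theta$, a single estimate recovers every continuously differentiable $\theta$, with values in any $\mathbb R^m$, with uniform error $N^{-1+o(1)}$. No modulus of continuity is imposed on $\nabla\theta$. The exponent is minimax optimal, and in the plane it is the parametric one. In a locally stationary model with the same local spectra, the minimax rate can be arbitrarily slow. For warped isotropic fields, whose local spectrum does not see rotations, we obtain the same exponent for $C^{1,\alpha}$ warps with any $\alpha>0$.

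## 1 Introduction

Nonstationarity is usually estimated from a single realization by treating the field as stationary inside a small window. The accuracy of this approach depends on how slowly the local spectrum varies, and its theory rests on smoothness assumptions that quantify this [7, 12]. If the local spectrum is only known to be continuous, the approximation error has no rate.

Anderes and Guinness [2] singled out the *locally invariant* fields, for which
$$\operatorname{cov}(Z(x),Z(y))=K\big(x-y,\theta(x)-\theta(y)\big).$$
They extended the lensing estimate of Hu and Okamoto [13] to this class and argued that local invariance causes much of its bias to cancel. Their evidence is a second order expansion together with simulations. They closed by asking how to treat maps $\theta$ into a space of higher dimension, where the problem becomes one of estimating an embedding.

In this paper we determine what this cancellation can achieve. The fields we consider are nondifferentiable, with Hurst index $H\in(0,1)$. Put $\beta=\min(1,2-2H)$. Theorem 1 shows that, when the local spectrum determines $\nabla\theta$, every $C^1$ map $\theta:[0,1]^d\to\mathbb R^m$ can be recovered with uniform error $N^{-\beta+o(1)}$. The error is at most $N^{-\beta+\delta}$ on a class that also contains Lipschitz perturbations of a fixed small size. These may vary at every scale down to the grid, so the field need not be approximately stationary in any window, however large $N$ is. For $H\le1/2$, which includes the exponential covariance, the exponent is the one that would be obtained by observing $\theta$ itself at every grid point. Claim 1 shows that this is an effect of local invariance: it fails for locally stationary models with the same local spectra. Theorem 2 treats isotropic warps.

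The closest statistical work concerns the warping model of Sampson and Guttorp [22] observed once on a dense grid [3, 6, 8, 9]. Anderes and Chatterjee [1] proved consistency, without a rate, for planar warps with at least two derivatives. Two derivatives are also assumed in the recent analysis of the tangent covariance in [4]. We know of no earlier convergence rate at the regularities considered here. Higher order bias correction is well developed for independent samples [18, 21], where parametric rates for nonlinear functionals of a density typically require smoothness $d/4$ [5]. Those corrections multiply independent estimates. Here there is one realization, with $m$ unknowns for each observation, and no independent estimates to multiply.

In cosmology this difficulty is known as the $N^{(1)}$ bias [17]: the expected product of two quadratic estimates contains unwanted Wick pairings. It is known that the connected $2k$-point function of a lensed field is governed by the $k$-point function of the lens [16]. Higher order biases are computed in [10, 15], and iterative estimates go back to [11]. We prove that the map from $k$-point to $2k$-point functions has a bounded local inverse for every $k$. One step of that proof is suggested by the observation of Seljak and Zaldarriaga [23] that a large scale gradient makes a small scale deflection directly visible.

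The first part of the paper, Section 2, develops the estimate. The inverse just mentioned cancels the bias to any fixed order. This is not enough for rough $\theta$, which needs an order proportional to $\log N$, and we have no control of the inverse as the order grows. Section 2.3 avoids this by spreading the correction over many scales, with a bounded order at each. The second part, Section 3, treats the isotropic warping model. Longer derivations are in Appendix A.

### 1.1 Notation

The coordinate vectors of $\mathbb R^d$ are $\mathbf e_i$, and $\delta_x$ is the unit mass at $x$. Cubes and boxes have sides parallel to the axes, and $Q^R$ is the cube $Q$ enlarged by $R$ on every side. We write $\operatorname{Lip}u$ for a Lipschitz constant. The letter $C$ denotes a constant that may change from line to line and never depends on $N$. A quantity is $O(t^{-\infty})$ if it decays faster than every power of $t$.

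## 2 Locally invariant fields with rough nonstationarity

Let $d\ge2$ and $m\ge1$. Let $X$ be a mean zero Gaussian field on $\mathbb R^d\times\mathbb R^m$ with stationary increments and known semivariogram $\gamma$, so that $E(X(p)-X(p'))^2=2\gamma(p-p')$.

**Definition 1.** The *locally invariant field* with parameter $\theta:[0,1]^d\to\mathbb R^m$ is $Z(x)=X(x,\theta(x))$. The data are the values of one realization of $Z$ on $\{0,1/N,\dots,1\}^d$.

If $X$ is stationary with covariance $K$, then $Z$ has the covariance displayed in the introduction. If $\gamma(h,t)$ does not depend on $h$, then $Z$ is a warp ($m=d$) or the trace of a field on an embedded surface ($m>d$). Fix a compact set $\mathcal A\subset\mathbb R^{m\times d}$ of possible gradients.

**Assumption 1.** There are $H\in(0,1)$, $a_0>0$ and a complex neighborhood $U$ of $\{(h,Ah):|h|=1,\ A\in\mathcal A\}$ with the following property. For small $s>0$ the function $\gamma_s(h,t)=s^{-2H}\gamma(sh,st)$ extends holomorphically to $U$, and $\sup_U|\gamma_s-\gamma_0|=O(s^{a_0})$ for a bounded holomorphic function $\gamma_0$.

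The limit $\gamma_0$ extends to an even function, homogeneous of degree $2H$. Hence
$$G_A(h)=\nabla_t\gamma_0(h,Ah)$$
is odd, real analytic away from $0$, and homogeneous of degree $2H-1$. Assumption 1 is always in force, together with one of the next two.

**Assumption 2 (The local spectrum determines the gradient).** The function $h\mapsto\gamma_0(h,Ah)$ determines $A\in\mathcal A$. Moreover, if $A\in\mathcal A$ and $G_A(h)\cdot Bh=0$ for all $h\neq0$, then $B=0$.

**Assumption 3 (Isotropic warp).** We have $m=d$, the function $\gamma(h,t)$ depends only on $|t|$, and $\gamma_0$ is a positive multiple of $|t|^{2H}$. The set $\mathcal A$ consists of the matrices with singular values in $[1/L,L]$, where $L>1$.

**Definition 2.** The class $\mathcal T(\varepsilon,\ell)$ consists of the maps $\theta$ such that, on every cube of side $\ell$ in $[0,1]^d$, the map $x\mapsto\theta(x)-Ax$ is $\varepsilon$-Lipschitz for some $A\in\mathcal A$.

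Additive constants are not identifiable, so we use $\operatorname{dist}(\hat\theta,\theta)=\inf_b\|\hat\theta-\theta-b\|_\infty$. Recall that $\beta=\min(1,2-2H)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $\delta>0$ there are $\varepsilon,\sigma>0$ and estimates $\hat\theta_N$ such that, for all large $N$,*
$$\sup_{\theta\in\mathcal T(\varepsilon,N^{-\sigma})}P_\theta\big(\operatorname{dist}(\hat\theta_N,\theta)>N^{-\beta+\delta}\big)\le N^{-2}.$$

*(ii) There is a single sequence of estimates such that $\operatorname{dist}(\hat\theta_N,\theta)\le N^{-\beta+o(1)}$ almost surely, for every $C^1$ map $\theta$ with gradient in $\mathcal A$.*

For comparison, one can build a field by inserting at each $x$ the local spectrum of $Z$, in the manner of [7, 20]. The law of the data then depends on $\theta$ only through the values of $\nabla\theta$ at the grid points.

**Claim 1 (Optimality, and the role of local invariance).** *(i) For $N\geq2$, every estimate has error at least $\varepsilon/(2\pi N)$, with probability at least $1/2$, at some $\theta\in\mathcal T(\varepsilon,\ell)$.*

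*(ii) Suppose instead that the law of the data depends only on $\nabla\theta$ at the grid points, and that $\mathcal A$ has an interior point. Let $\omega$ be a concave modulus of continuity. For large $N$, every estimate has error at least $\omega(1/N)/(8\pi)$, with probability at least $1/2$, at some $\theta$ whose gradient lies in $\mathcal A$ and has modulus $\omega$.*

*Proof.* Let $A\in\mathcal A$, interior in case (ii), and let $v$ be a unit vector. Compare $Ax$ with, respectively,
$$Ax+\frac{\varepsilon}{\pi N}\sin(\pi Nx_1)\,v,\qquad Ax+\frac{\omega(1/N)}{2\pi}\Big(x_1-\frac{\sin(2\pi Nx_1)}{2\pi N}\Big)v.$$
In each case both maps lie in the stated class and give the same law, and their distance is at least twice the stated error. ∎

**Examples.** A Matérn covariance with smoothness $H<1$ has the form $F_1(|t|^2)-|t|^{2H}F_2(|t|^2)$ with $F_1,F_2$ entire. This gives Assumption 1, with $a_0=2-2H$, for isotropic Matérn warps and in both of the following examples.

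First, let $Z(x)$ be an isotropic Matérn field evaluated at $x+\theta(x)\mathbf e_1$, with $m=1$. Direct calculation gives Assumption 2 on any compact subset of $\{A:A_1>-1\}$.

Second, let $Z(x)=X(\theta(x))$, where $X$ is a sum of independent Matérn fields on $\mathbb R^m$ with common smoothness and positive definite anisotropy matrices $\Sigma_j$. Suppose $A$ is injective and no two of the matrices $A^T\Sigma_jA$ are proportional. Then $G_A(h)\cdot Bh$ is a positive combination of the terms $(h^TA^T\Sigma_jAh)^{H-1}h^TA^T\Sigma_jBh$. These branch along different complex quadrics, so the sum vanishes identically only if each term does. This forces $B=0$ when $m=d=2$ and there are two terms, and for any $m\ge d$ when the $\Sigma_j$ span the symmetric matrices. Assumption 2 then holds near $A$. Thus Theorem 1 covers embeddings of any codimension.

### 2.1 Polynomial estimates

Fix $\sigma\in(0,1/10)$ and $q\ge2$. We pass to grid units by setting $Y(x)=N^HZ(x/N)$ and $\vartheta(x)=N\theta(x/N)$. A *window* is a lattice cube of side $n_0=\lfloor N^{1-\sigma}\rfloor$ inside the grid. Until Section 2.4 we work in one window, fix $A\in\mathcal A$, and write
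$$\vartheta(x)=Ax+u(x),\qquad G=G_A,\qquad G(0)=0.$$

A *contrast* is a finitely supported function $a$ on $\mathbb Z^d$ with sum zero. Put $Y_a=\sum_xa(x)Y(x)$. The covariance of $Y_a$ and $Y_b$ is
$$C_u(a,b)=-\sum_{x,y}a(x)b(y)\,\gamma_{1/N}\big(x-y,\vartheta(x)-\vartheta(y)\big).$$
Local invariance enters through this formula. It commutes with translations, and it involves $u$ only at the sites of $a$ and $b$. In particular, data on a coarse sublattice are unaffected by the behavior of $u$ between its points. Let $D=C_u-C_0$. Its linear part in the scaling limit is
$$\begin{aligned}\dot D(a,b)&=-\sum_{x,y}a(x)b(y)\,G(x-y)\cdot(u(x)-u(y))\\&=-\sum_xu(x)\cdot\big[a(x)(G*b)(x)+b(x)(G*a)(x)\big].\end{aligned}\tag{1}$$

Let $f=(a_1,\dots,a_j)$ be a list of contrasts, of length $|f|=j$. Its Wick product $:\!f\!:$ is the coefficient of $t_1\cdots t_j$ in $\exp(Y_a-C_0(a,a)/2)$, where $a=\sum t_ia_i$. This is a known polynomial in the data. The exponential has mean $\exp(D(a,a)/2)$, so
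$$\langle f\rangle:=E_u(:\!f\!:)=\sum_{\text{pairings of }f}\ \prod_{\text{pairs}}D(a_i,a_{i'}).$$
Let $\langle f\rangle_1$ be the same sum with $\dot D$ in place of $D$. We extend these notations linearly to combinations of lists. The *weight* of any linear combination is the sum of the absolute values of its coefficients.

Write $gf$ for the concatenation of two lists. Factoring $\exp(D(a+b,a+b)/2)$ gives
$$\langle gf\rangle=\sum_\pi D_\pi\,\langle g\setminus\pi\rangle\langle f\setminus\pi\rangle,\tag{2}$$
$$\langle g\rangle\langle f\rangle=\sum_\pi(-1)^{|\pi|}D_\pi\,\big\langle(g\setminus\pi)(f\setminus\pi)\big\rangle.\tag{3}$$
Here $\pi$ runs over partial matchings of entries of $g$ with entries of $f$. The factor $D_\pi$ is the product of $D$ over the $|\pi|$ matched pairs, and $\setminus\pi$ deletes the matched entries.

Let $\rho$ be the largest power of two not exceeding $N^\sigma$. A *scale* is a power of two $s$ with $1\le s\le\rho$. For $x\in s\mathbb Z^d$ we call
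$$s^{-H}(\delta_{x+s\mathbf e_i}-\delta_x)\ \text{ an $s$-edge},\qquad s^{-1}\big(u_j(x+s\mathbf e_i)-u_j(x)\big)\ \text{ an $s$-strain}.$$
For a homogeneous polynomial $P$ in the values of $u$, let $|P|_s$ be the least weight of a representation of $P$ by products of $s$-strains. If $P$ involves only sites in a cube of $s\mathbb Z^d$, the strains may be taken in that cube, as one sees by composing $u$ with the nearest point map onto it. For a series with homogeneous parts $P_k$, put
$$\|P\|_{s,r}=\sum_kr^k|P_k|_s.$$
This norm is submultiplicative, and $|P(u)|\le\|P\|_{s,r}$ when $\operatorname{Lip}u\le r$. It does not increase when $s$ decreases, since a strain is an average of finer strains.

Put $\mu=\min(H,1-H)$. For an $s$-edge $e$ and an $s'$-edge $e'$ at distance $R$, with $s\le s'$, define
$$w(e,e')=w(e',e)=(s/s')^\mu(1+R/s')^{2H-2}.$$

**Claim 2 (Covariance of two edges).** *There is $r_0\in(0,1)$ such that, uniformly in $A\in\mathcal A$ and $r\le r_0$, any two such edges in a window satisfy*
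$$\|C_u(e,e')\|_{s,r_0}\le Cw,\qquad\|D(e,e')\|_{s,r}\le Crw,\qquad\|(D-\dot D)(e,e')\|_{s,r}\le Cr(r+N^{-\sigma a_0})w,$$
*where $w=w(e,e')$. Also $|\dot D(e,e')|_s\le Cw$ at all distances.*

For a list $f$ of edges put $b_f=\max_{e\in f}\sum_{e'\in f}w(e,e')$. For an estimate $F=\sum_fc_f:\!f\!:$ built from lists of edges of even length, define
$$\operatorname{cost}(F)=\sum_f|c_f|\,(C_1qb_f)^{|f|},$$
where $C_1$ is a sufficiently large constant and the empty list has factor $1$.

**Claim 3 (Estimation variability).** *Let $\bar F$ be the average of the translates of $F$ over a cube of $t^d$ points of $\rho\mathbb Z^d$. If the translates lie in a window on which $\operatorname{Lip}u\le r_0$, then*
$$\|\bar F-E\bar F\|_{L^q}\le\operatorname{cost}(F)\,t^{-\beta}\sqrt{\log 2t}.$$

Both claims are proved in Appendix A.

### 2.2 Inverting the leading term

Under Assumption 2, call the $1$-strains *basic forms*. Under Assumption 3, the basic forms are instead the *elongations* $A(x-y)\cdot(u(x)-u(y))$, where $x,y$ are vertices of one unit cube. Let $[P]_Q$ be the least weight of a representation of $P$ by products of basic forms supported in $Q$. An *$M$-difference* is a contrast obtained by applying $M$ unit coordinate differences to some $\delta_x$.

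The next result says that the unwanted pairings can be removed at every order.

**Claim 4 (Inversion).** *Let $k\ge1$, $M\ge4$ and $\kappa>0$. There is $R<\infty$ with the following property. For every cube $Q$ and every product $P$ of $k$ basic forms in $Q$, there is a combination $g$ of lists of $2k$ $M$-differences such that*
$$[P-\langle g\rangle_1]_{Q^R}\le\kappa.$$
*The weight of $g$ is at most $R$, and each of its differences lies within distance $R$ of a factor of $P$.*

**Corollary 1.** *For each $k$ there is $R_k$ with the following property. If $P$ is homogeneous of degree $k$ and $i\ge1$, there is a combination $g$ of lists of $2k$ unit edges in $Q^{iR_k}$, of weight at most $R_k[P]_Q$, such that*
$$[P-\langle g\rangle_1]_{Q^{iR_k}}\le2^{-i}[P]_Q.$$
*Under Assumption 3, $R_k$ can be chosen independently of $A$.*

The proofs are in Appendix A. Notice that the weight in the corollary does not depend on the accuracy $2^{-i}$. Under Assumption 2, homogeneity of $G$ gives the same statement for $s$-edges and $s$-strains, with distances multiplied by $s$.

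### 2.3 Bias cancellation across scales

**Claim 5 (Estimation bias).** *Under Assumption 2 there is $\varepsilon_A\in(0,r_0)$, independent of $N$, such that the following holds for large $N$. Let $Q$ be a cube of $\rho\mathbb Z^d$ with $Q^{N^{2\sigma}}$ inside the window, and let $T$ be a linear form supported in $Q$ with $|T|_\rho\le1$. There is an estimate $F$, using sites in $Q^{N^{2\sigma}}$, such that $\operatorname{cost}(F)\le N^\sigma$ and*
$$|E_uF-T(u)|\le N^{-2}\quad\text{whenever }\operatorname{Lip}u\le\varepsilon_A.$$

The idea is to write the bias as a sum of terms $P\langle f\rangle$, in which $\langle f\rangle$ has an unbiased estimate and the coefficient $P$ is unknown. At each new scale we estimate a fixed number of the factors of $P$ and append the new edges to $f$. Edges of different scales are weakly correlated, so the old edges need not be redesigned.

*Proof.* Fix an integer $p$ with $\sigma\mu p\ge8$. Let $\Lambda$ be a large power of two. In this proof $C$ may depend on $A,p,q$, but not on $\Lambda$. Put
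$$\eta=\Lambda^{-\mu},\qquad r=\eta^p,\qquad\tau=\eta r,\qquad s_j=\rho\Lambda^{-j}\quad(0\le j\le J),$$
where $J$ is the largest integer with $\Lambda^J\le\rho$. We assume $\eta\le1/2$ and $r\le r_0$. We take $N$ so large that $N^{-\sigma a_0}\le\eta^p$ and $\Lambda^J\ge N^{\sigma/2}$.

We construct identities of power series
$$T=E_uF_j+\sum_fP_f\,\langle f\rangle,\qquad 0\le j\le J.\tag{4}$$
At stage $j$, every list in $F_j$ or in the sum has at most $2p$ edges of each scale $s_1,\dots,s_j$, and no other edges. In particular $b_f\le6p$. We measure the remainder by
$$\mathsf m_j=\sum_f\|P_f\|_{s_j,r}\,\tau^{|f|/2},\qquad\mathsf m_j'=\sum_f\|P_f\|_{s_j,r_0},$$
and call the first quantity its *mass*. Initially $F_0=0$, and the only term has $f$ empty and $P_f=T$.

*One stage.* Put $s=s_{j+1}$ and represent each homogeneous part of each $P_f$ optimally by $s$-strains. It suffices to treat a term $P\langle f\rangle$ in which $P$ is a product of $k$ strains. We assign it the mass $r^k\tau^{|f|/2}$. If $k=0$, move $:\!f\!:$ into the estimate.

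Otherwise write $P=P_0P'$, where $P_0$ has $k_0=\min(k,p)$ factors. Apply Corollary 1 to $P_0$ with $2^{-i}\le\eta^p$. This gives a combination $g$, of weight at most $C$, of lists of $2k_0$ edges of scale $s$. By Claim 2, the error $\mathcal E=P_0-\langle g\rangle$ satisfies
$$\|\mathcal E\|_{s,r}\le C\eta^pr^{k_0},\qquad\|\mathcal E\|_{s,r_0}\le C.\tag{5}$$
Every $s$-edge $e$ has $\sum_{e'\in f}w(e,e')\le2p(\eta+\eta^2+\cdots)\le C\eta$. Hence, for matchings between a list in $g$ and $f$,
$$\sum_{|\pi|=l}\|D_\pi\|_{s,r}\le C(\eta r)^l,\qquad\sum_\pi\|D_\pi\|_{s,r_0}\le C.\tag{6}$$
These constants do not depend on the length of $f$.

*Case $k\ge p$.* By (3),
$$P\langle f\rangle=P'\mathcal E\langle f\rangle+\sum_\pi(-1)^{|\pi|}P'D_\pi\big\langle(g\setminus\pi)(f\setminus\pi)\big\rangle.$$
Put all of these terms into the new remainder. By (6) and the choice $\tau=\eta r$, those with $|\pi|=l$ have mass at most
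$$Cr^{k-p}(\eta r)^l\,\tau^{p+|f|/2-l}=C\eta^p\,r^k\tau^{|f|/2}.$$
The first term obeys the same bound, by (5).

*Case $1\le k<p$.* By (2),
$$P\langle f\rangle=\langle gf\rangle+\mathcal E\langle f\rangle-\sum_{\pi\ne\emptyset}\big(D_\pi\langle g\setminus\pi\rangle\big)\,\langle f\setminus\pi\rangle.$$
Move $:\!gf\!:$ into the estimate. Put $\mathcal E\langle f\rangle$ into the new remainder; by (5) its mass is at most $C\eta^pr^k\tau^{|f|/2}$.

In the last sum only even $l=|\pi|\ge2$ contribute. Regard $D_\pi\langle g\setminus\pi\rangle$ as the coefficient of $\langle f\setminus\pi\rangle$. It contains only terms of degree at least $k+l/2>k$, and the mass is at most
$$C(\eta r)^l\,r^{k-l/2}\,\tau^{(|f|-l)/2}=C\eta^{l/2}\,r^k\tau^{|f|/2}.$$
The list $f\setminus\pi$ has no edge of scale $s$. We may therefore treat these terms again by the same two rules, at the same scale. The degree rises each time, so the process stops after at most $p$ rounds.

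This proves $\mathsf m_{j+1}\le C\eta^p\mathsf m_j$. The second bounds in (5) and (6) show in the same way that $\mathsf m'_{j+1}\le C\mathsf m_j'$, and that the terms moved into the estimate have weight at most $C\mathsf m'_j$. In particular all series converge absolutely. The stage enlarges the cube in use by at most $C_\Lambda s$, with $C_\Lambda$ independent of $N$.

*Conclusion.* Let $F=F_J$. Its sites lie within $C_\Lambda\rho\le N^{2\sigma}$ of $Q$. Its weight is at most $C^J$ and its lists have length at most $2pJ$. Thus $\operatorname{cost}(F)\le C^J\le\Lambda^J\le N^\sigma$ if $\Lambda$ is large.

For a nonnegative symmetric matrix on $2l$ indices with row sums at most $b$, expansion along one row gives
$$\sum_{\text{pairings}}\ \prod_{\text{pairs}}(\text{entry})\le b^l.\tag{7}$$
With Claim 2, this yields $|\langle f\rangle|\le(C\varepsilon_A)^{|f|/2}$ when $\operatorname{Lip}u\le\varepsilon_A$. Choose $\varepsilon_A<r$ with $C\varepsilon_A\le\tau$. For large $\Lambda$, the remainder in (4) is then bounded by
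$$\mathsf m_J\le(C\eta^p)^J\le\Lambda^{-J\mu p/2}\le N^{-\sigma\mu p/4}\le N^{-2}.\qquad∎$$

### 2.4 Proof of Theorem 1

Choose $\sigma<\min(\delta/7,1/10)$, and let $q$ be large in terms of $d,\sigma,\beta$.

*A preliminary gradient.* Cover $\mathcal A$ by finitely many balls with centers $A_i$ and radii $\varepsilon_{A_i}/3$, and let $\varepsilon_*$ be the smallest radius. By Assumption 2 and compactness, there are $c>0$ and finitely many lags $h\in\mathbb Z^d$ with the following property. Two matrices in $\mathcal A$ whose values $\gamma_0(h,Ah)$ agree to within $c$ at these lags are within $\varepsilon_*$ of each other.

In a window $W$, average $\frac12(Y(x+h)-Y(x))^2$ over a cube of points $x\in\rho\mathbb Z^d$ of side about $n_0/2$. The mean is $\gamma_0(h,A_Wh)+O(\varepsilon+N^{-a_0})$, where $A_W$ is supplied by Definition 2. By Claim 3 and Markov's inequality, with probability at least $1-N^{-3}$ all these averages, in all windows, are within $N^{-\beta/2}$ of their means.

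Choose a matrix in $\mathcal A$ that best fits the averages, and let $\hat A_W$ be the center of a ball containing it. If $\varepsilon$ is small enough, then on this event
$$\operatorname{Lip}\big(x\mapsto\vartheta(x)-\hat A_Wx\big)\le\varepsilon_{\hat A_W}\quad\text{on every window }W.\tag{8}$$

*Nearby pairs.* Let $x\ne y$ be points of $\rho\mathbb Z^d$ with $|x-y|\le n_0/10$, at distance at least $2N^{2\sigma}$ from the boundary of the grid. For a fixed center $A$, let $T$ be a coordinate of $u(x)-u(y)$. Write $T^z$ for its translate by $z\in\rho\mathbb Z^d$. Then
$$\|T\|_{\rho,1}\le C|x-y|,\qquad\|T-T^z\|_{\rho,1}\le C|z|.\tag{9}$$
Let $\operatorname{Av}_i$ denote the average of translates over $z\in\rho\{0,\dots,2^i-1\}^d$, with the sign of each coordinate chosen to point from $x$ toward the middle of the grid. Choose $I$ with $n_0/20<2^I\rho\le n_0/10$. With the same signs, put
$$T_I=T,\qquad T_i=T-2^{-d}\sum_{z\in2^i\rho\{0,1\}^d}T^z\quad(i<I).$$
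The sum $\sum_{i=0}^I\operatorname{Av}_iT_i$ telescopes to $T$, and (9) gives $\|T_i\|_{\rho,1}\le C2^i\rho$.

Let $F^{(i)}$ be the estimate of $T_i$ obtained from Claim 5 by scaling, and put $\hat T_A=\sum_i\operatorname{Av}_iF^{(i)}$. All the sites used fit in one window $W$, which we fix in terms of $x,y$. If $\operatorname{Lip}u\le\varepsilon_A$ on $W$, the bias of $\hat T_A$ is $O(1/N)$. By Claim 3,
$$\|\hat T_A-E\hat T_A\|_{L^q}\le C\rho N^\sigma\sum_{i\le I}2^{i(1-\beta)}\sqrt{i+1}\le N^{1-\beta+3\sigma}.$$
There are polynomially many triples $(x,y,A)$. Hence, with probability at least $1-N^{-3}$,
$$|\hat T_A-T|\le N^{1-\beta+4\sigma}\tag{10}$$
for all triples that satisfy the Lipschitz condition. That set of triples is nonrandom, so by (8) we may substitute $A=\hat A_W$ in (10). Adding back $\hat A_W(x-y)$ gives an estimate of $\vartheta(x)-\vartheta(y)$.

*The whole map.* Any two of the lattice points under consideration are joined by a chain of $O(N^\sigma)$ nearby pairs. Every other point is within $O(N^{2\sigma})$ of one of them. We therefore recover $\vartheta$, up to a constant, with uniform error $O(N^{1-\beta+5\sigma})$. Dividing by $N$ proves (i).

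For (ii) we use Lepski's method [19]. Let $\hat\theta^{(j)}$ be the estimate from (i) with $\delta=1/j$, taken to be zero if $N$ is too small. Select the largest $j\le N$ such that $\operatorname{dist}(\hat\theta^{(j)},\hat\theta^{(i)})\le2N^{-\beta+1/i}$ for all $i\le j$.

Now fix $j$. A $C^1$ map with gradient in $\mathcal A$ belongs to each of the first $j$ classes once $N$ is large. By the Borel–Cantelli lemma, almost surely the index $j$ eventually passes the test. The selected estimate then has error at most $3N^{-\beta+1/j}$. Since $j$ is arbitrary, (ii) follows. ∎

## 3 Isotropic warping model

In this section we turn to Assumption 3, the setting of [1, 3] and the geometry of the lensing problem. Rotating $\theta$ does not change the law of the data, so $\operatorname{dist}$ now denotes the uniform distance up to a Euclidean isometry. The warp need not be a gradient.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and let $\alpha\in(0,1]$ and $\delta>0$. Let $\mathcal T_\alpha$ be the class of maps whose gradient lies in $\mathcal A$ and is $\alpha$-Hölder with constant $L$. There are estimates such that, for all large $N$,*
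$$\sup_{\theta\in\mathcal T_\alpha}P_\theta\big(\operatorname{dist}(\hat\theta_N,\theta)>N^{-\beta+\delta}\big)\le N^{-2}.$$

For a planar Matérn field with $H\le1/2$ and $n\approx N^2$ observations, this rate is $n^{-1/2+\delta/2}$ however small $\alpha$ is. The exponent $1/2$ cannot be improved even for the family $\theta(x)=\lambda x$. Indeed, the spectral densities at $\lambda$ and at $1$ have ratio $1+O(|\lambda-1|)$ uniformly in frequency, so the Kullback–Leibler divergence is $O(n|\lambda-1|^2)$.

Recovering strains from elongations costs a factor $\log N$, which the proof of Claim 5 cannot absorb. On the other hand, the Hölder condition makes $u$ polynomially small in a window, and then a bounded order suffices.

**Claim 6 (Estimation bias for isotropic warps).** *Fix $\zeta>0$. Let $Q$ be as in Claim 5. Let $T$ be a polynomial supported in $Q$, with $\|T\|_{1,1}\le1$, that is unchanged when $\vartheta$ is rotated. For large $N$, uniformly in $A$, there is an estimate $F$, using sites in $Q^{N^{2\sigma}}$, with $\operatorname{cost}(F)\le N^\sigma$ and $|E_uF-T(u)|\le N^{-2}$ whenever $\operatorname{Lip}u\le N^{-\zeta}$.*

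*Proof.* Let $\nabla u(x_0)$ be the matrix of forward differences at the lowest corner of $Q$. Let $V$ be the space of $u$ for which $A^T\nabla u(x_0)$ is symmetric. The polar decomposition of $\nabla\vartheta(x_0)A^{-1}$ gives a rotation of $\vartheta$ after which $u\in V$ and $\operatorname{Lip}u\le r:=CN^{-\zeta}$. This changes neither $T$ nor the law of the increments, so it suffices to consider such $u$.

By Claim 7(iii) in Appendix A, each $1$-strain in a cube $Q'\supset Q$ of side at most $N$ agrees on $V$ with a combination of elongations in $Q'$, of weight at most $C\log N$.

Fix an integer $p\ge3/\zeta$. Given a series $T'$ supported in $Q'$, rewrite each homogeneous part of degree $k\le p$ in this way, obtaining $\tilde T_k$. Apply Corollary 1 to $\tilde T_k$ with $i=\lceil\log_2N\rceil$, obtaining $g_k$. The constant term is represented by the empty list. On $V$ we have
$$T'=\sum_{k\le p}\langle g_k\rangle+T''+T'_{>p},\qquad T''=\sum_{k\le p}\big(\tilde T_k-\langle g_k\rangle_{}\big),$$
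where $T'_{>p}$ is the part of $T'$ of degree above $p$. Claim 2 gives
$$\|T''\|_{1,r}\le(\log N)^C\big(N^{-1}+r+N^{-\sigma a_0}\big)\|T'\|_{1,r},\qquad\|T'_{>p}\|_{1,r}\le(r/r_0)^p\|T'\|_{1,r_0}.$$
Both $\|T''\|_{1,r_0}$ and the weights of the $g_k$ are at most $(\log N)^C\|T'\|_{1,r_0}$.

Start with $T'=T$. Add the terms $:\!g_k\!:$ to the estimate, discard $T'_{>p}$, and repeat with $T''$. Each round gains a fixed power of $N$, so after a bounded number of rounds the remainder is at most $N^{-3}$. The discarded terms total at most $N^{-3}(\log N)^C$. The lists have length at most $2p$, so the cost is at most $(\log N)^C$, and the cube grows by $O(\log N)$. ∎

*Proof of Theorem 2.* We follow Section 2.4, taking also $\sigma<\beta/10$. On a window the gradient varies by $O(N^{-\sigma\alpha})$. The values $\gamma_0(h,Ah)$ at the lags $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ determine $(A^TA)^{1/2}$ in a Lipschitz way.

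Choose $\hat A_W$ as a best fit from a $1/N$-net of the symmetric positive definite matrices in $\mathcal A$. This net has polynomial size. Compose $\vartheta$ with an orthogonal map, depending only on $\theta$ and $W$, that makes its gradient symmetric positive definite at the center of $W$. Then the analogue of (8) holds with bound $N^{-\zeta}$, where $\zeta=\frac12\min(\sigma\alpha,a_0,\beta/2)$.

For a nearby pair take $T=|\vartheta(x)-\vartheta(y)|^2/|x-y|$. This is invariant under orthogonal maps. It satisfies (9), as one sees by factoring the difference of squares in $T-T^z$. With Claim 6 in place of Claim 5 we obtain (10). Thus all squared distances between images of nearby pairs are estimated to within $n_0\Delta$, where $\Delta=N^{1-\beta+4\sigma}$.

Let $\hat\theta_N$ be the first member of a countable dense subset of $\mathcal T_\alpha$ that fits these estimates to within $2n_0\Delta$, or the identity if there is none. Consider a cube of side $cn_0$, with $c$ a small constant. The images of its $d$ edges at one corner form a uniformly nondegenerate frame of size comparable to $n_0$. By polarization, the inner products of this frame with itself and with the other image differences agree for $\hat\vartheta$ and $\vartheta$ to within $Cn_0\Delta$. Hence an isometry matches the two maps to within $C\Delta$ on the cube.

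The isometries of two cubes that overlap by half differ by at most $C\Delta$ on the overlap, and by at most $C\Delta/n_0$ in their linear parts. Chaining $O(N^\sigma)$ cubes gives one isometry with error $O(N^{2\sigma}\Delta)$ everywhere. Dividing by $N$ finishes the proof. ∎

## 4 Discussion

Anderes and Guinness proposed local invariance as the source of the small bias of the quadratic estimate. Theorem 1 and Claim 1 give this proposal a minimax meaning. Two models with the same local spectra can have very different estimation rates: nearly one grid spacing in the locally invariant model, and arbitrarily slow in the locally stationary one. The estimate needs no scalar potential and no prior, and it applies to the embedding model they suggested whenever Assumptions 1 and 2 hold.

Several questions remain. The Lipschitz radius $\varepsilon$ in Theorem 1(i) depends on $\delta$, and we have not proved the same rate for arbitrary bi-Lipschitz warps. For isotropic fields we need a positive Hölder exponent. For $H>1/2$ the exponent $2-2H$ comes from the long range dependence in Claim 3, and we do not claim that it is optimal.

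We have also assumed a known semivariogram, a nondifferentiable field and noiseless observations. Finally, the constants in Claim 4 come from a duality argument and may be very large. The results describe what the data determine, and further work is needed to turn them into a practical algorithm.

## Appendix A Detailed derivations

*Proof of Claim 2.* Let $x\ne y$ be points of $s\mathbb Z^d$ in a window, and put $R=|x-y|$ and $h=(x-y)/R$. Then
$$\Gamma(x,y):=\gamma_{1/N}\big(x-y,\vartheta(x)-\vartheta(y)\big)=R^{2H}\gamma_{R/N}(h,Ah+\xi),\qquad\xi=\frac{u(x)-u(y)}R.$$
Summing strains along a lattice path shows that each coordinate of $\xi$ has $\|\cdot\|_{s,r_0}$ norm at most $\sqrt d\,r_0$. The Taylor series of $\gamma_{R/N}$ at $(h,Ah)$ satisfies Cauchy's estimates on a polydisc of fixed radius. For small $r_0$ we may substitute $\xi$ into it, which gives $\|\Gamma(x,y)\|_{s,r_0}\le CR^{2H}$.

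Moving $x$ along an $s$-edge changes the argument of this same series by an element of norm at most $Cs/R$. Moving $y$ along an $s'$-edge changes it by at most $Cs'/R$. Thus the first difference of $\Gamma$ in $x$ has norm at most $CsR^{2H-1}$ when $R\ge Cs$, and the mixed difference has norm at most $Css'R^{2H-2}$ when $R\ge Cs'$. When $R<Cs'$, the mixed difference consists of two first differences, each of norm at most $C\max(s^{2H},s(s')^{2H-1})$. Multiplying by $(ss')^{-H}$ proves the first bound.

The series $D$ is $C_u$ without its constant term. Its norm at radius $r$ is therefore at most $Crw$, and its terms of degree two or more contribute at most $Cr^2w$. Its linear term differs from $\dot D$ by the linear term of the same expression formed from $\gamma_{R/N}-\gamma_0$, which is $O(N^{-\sigma a_0})$ on $U$. Applying the argument to $\gamma_0$ itself gives the bound for $\dot D$. ∎

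*Proof of Claim 3.* By the triangle inequality we may take $F$ to be the Wick product of one nonempty list $f$. Let $f',f''$ be two translates of $f$. The expected product of their Wick products is a sum over pairings of $f'f''$, with a factor $D$ for a pair inside one list and $C_u$ for a pair that crosses between the lists. The covariance consists of the pairings with at least two crossing pairs.

Put $\chi=\sum_{e\in f',e'\in f''}|C_u(e,e')|$. If $0<\chi\le1$, divide the crossing entries by $\chi$ and apply (7). If $\chi>1$, use Cauchy–Schwarz and apply (7) to each second moment. In either case the covariance is at most $\chi^2(Cb_f)^{|f|}$ in absolute value. By Claim 2,
$$\chi^2\le C|f|^2\sum_{e\in f',e'\in f''}\big(1+R_{e,e'}/\rho\big)^{-2\beta},$$
where $R_{e,e'}$ is the distance between the edges. Since $2\beta\le2\le d$, the average of this bound over the translates is at most $C|f|^4t^{-2\beta}\log2t$. This proves the claim for $q=2$.

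For general $q$, use Gaussian hypercontractivity [14, Chapter 5]: the $L^q$ norm of a polynomial of degree $j$ in Gaussian variables is at most $(q-1)^{j/2}$ times its $L^2$ norm. ∎

We next record some lattice geometry. Under Assumption 2, let $\mathcal N$ be the space of constant maps. Under Assumption 3, let it be the space of maps $Bx+b$ with $A^TB$ antisymmetric. The basic forms and all the forms $\dot D(a,b)$ vanish on $\mathcal N$. Let $\Pi_yu\in\mathcal N$ be the least squares fit to $u$ on the unit cube with lowest corner $y$, and put $u^y=u-\Pi_yu$. Any linear form $\lambda$ that vanishes on $\mathcal N$ satisfies $\lambda(u)=\lambda(u^y)$. Part (ii) below is a discrete linear version of an estimate of John [24].

**Claim 7 (Lattice rigidity).** *(i) If $y,y'$ are neighbors, each coordinate of $u^y(x)-u^{y'}(x)$ is a combination of basic forms of the two unit cubes at $y,y'$, of weight at most $C(1+|x-y|)$. Each coordinate of $u^y(x)$ is a combination of basic forms in the box spanned by the unit cubes at $x$ and $y$, of weight at most $C(1+|x-y|)^2$.*

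*(ii) Under Assumption 3, suppose all elongations in a cube $Q$ of side $R\ge2$ are bounded by $1$. Then for some $\nu\in\mathcal N$ all $1$-strains of $u-\nu$ in $Q$ are bounded by $C\log R$.*

*(iii) A linear form $\lambda$ supported in such a cube and vanishing on $\mathcal N$ has $[\lambda]_Q\le C|\lambda|_1\log R$. Under Assumption 3, on the space where $A^T\nabla u(x_0)$ is symmetric at a fixed unit cube of $Q$, each $1$-strain in $Q$ equals a combination of elongations in $Q$ of weight at most $C\log R$.*

*Proof.* The basic forms of a unit cube all vanish exactly when $u$ agrees there with an element of $\mathcal N$. This is clear under Assumption 2. Under Assumption 3, put $v=A^Tu$ and normalize $v(0)=0$. The equations give $x\cdot v(y)+y\cdot v(x)=0$ at all vertices, and taking $y=\mathbf e_i$ shows that $v$ is linear and antisymmetric.

Two elements of $\mathcal N$ that agree on a facet are equal. Linear algebra on two adjacent cubes now gives the first statement of (i). The second follows by summing along a monotone lattice path.

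For (ii), first let $R$ be a power of two. For vertices $x,y$ of a dyadic subcube of side $s$, splitting the segment into $s$ steps gives $|A(x-y)\cdot(u(x)-u(y))|\le s^2$. By scaling, $u$ is within $Cs$ of an element of $\mathcal N$ at the vertices of this subcube. By the facet property, the gradients of the elements attached to a subcube and to its children differ by at most $C$. Summing over the generations proves the bound. A general cube is a union of $2^d$ cubes of dyadic side that share a unit cube, and the bound follows.

Part (iii) is immediate under Assumption 2. Under Assumption 3 it follows from (ii) by the duality of $\ell^1$ and $\ell^\infty$. For the last statement, note that symmetry of $A^T\nabla u(x_0)$ and antisymmetry of $A^T\nabla\nu$ force $|\nabla\nu|\le C\log R$. ∎

*Proof of Claim 4.* We begin with two observations. The coordinates of $G$ are linearly independent functions. This is clear under Assumption 3, and under Assumption 2 it follows by taking $B=v\mathbf e_1^T$. Also, if $a,b$ are $M$-differences at distance $t$, the coefficients of $u$ in the second line of (1) are $O((1+t)^{2H-1-M})$. Claim 7(i) therefore represents $\dot D(a,b)$, within one unit of the box spanned by $a$ and $b$, with weight at most
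$$C(1+t)^{3-M}.\tag{11}$$

We use induction on $k$, assuming the claim for all smaller degrees and for all $M$ and $\kappa$. We may take $\kappa\le1$.

*Step 1: separated products.* Say that $P$ has *gap* $t$ if $P=P_1P_2$, where $P_1,P_2$ have positive degree and their factors lie in half-spaces $\{x_i\le c\}$ and $\{x_i\ge c+t\}$. Apply the induction hypothesis to $P_1,P_2$, with error $\kappa/8$ and with any cubes $Q_1,Q_2$ containing them. We obtain $g_1,g_2$ and a constant $R_0$. Then
$$\langle g_1g_2\rangle_1=P+\mathcal E+\mathcal E',\tag{12}$$
where $\mathcal E=\langle g_1\rangle_1\langle g_2\rangle_1-P$ and $\mathcal E'$ collects the pairings that join $g_1$ to $g_2$.

The term $\mathcal E$ has a representation of weight at most $\kappa/2$. Each product in it splits into a part in $Q_1^{R_0}$ and a part in $Q_2^{R_0}$, both of positive degree. By (11), $\mathcal E'$ has weight $O(t^{3-M})$. Taking $Q_1=Q_2=Q$ proves the claim for all products with a sufficiently large gap.

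*Step 2: reduction to a uniqueness statement.* The remaining products have bounded diameter, so there are finitely many of them up to translation. It suffices to approximate each one, in the norm $[\cdot]_{\mathbb Z^d}$, by some finite combination $\langle g\rangle_1$. By the Hahn–Banach theorem, this follows from the next statement.

> Let $S$ be a linear functional on the span of the products of $k$ basic forms, with $|S(P)|\le1$ for each product. If $S\langle g\rangle_1=0$ for every list $g$ of $2k$ $M$-differences, then $S=0$.

Such an $S$ annihilates $\langle g\rangle_1$ for every list of $2k$ contrasts. To see this, fix all entries but the first and put
$$\psi(x)=S\big\langle(\delta_{x+\mathbf e_i}-\delta_x,a_2,\dots,a_{2k})\big\rangle_1.$$
All differences of $\psi$ of order $M-1$ vanish, so $\psi$ is a polynomial. By Claims 2 and 7(iii), $\psi(x)=O(|x|^{2H-2}\log|x|)$, which tends to zero. Hence $\psi=0$. Edges span the contrasts, so the first entry may be arbitrary. Repeat this for each entry in turn.

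*Step 3: the case $k=1$.* Here $S$ is evaluation at a map $u$ with bounded basic forms. The list $(a,a)$ with $a=\delta_x-\delta_y$ gives
$$G(x-y)\cdot(u(x)-u(y))=0\quad\text{for all }x,y.\tag{13}$$
Under Assumption 3 this says that all elongations vanish, so $S=0$.

Under Assumption 2, $u$ is Lipschitz. Any subsequential limit of $u(t\,\cdot)/t$ as $t\to\infty$ is a Lipschitz map satisfying (13) on $\mathbb R^d$. Its derivative $B$, wherever it exists, satisfies $G(h)\cdot Bh\equiv0$, and so vanishes. Hence $u(y)=o(|y|)$. Subtracting (13) at two fixed points $x,x'$ now gives
$$G(x-y)\cdot(u(x)-u(x'))=o(|y|^{2H-1})\qquad(y\to\infty).$$
Thus $u(x)-u(x')$ is orthogonal to every value of $G$. So $u$ is constant and $S=0$.

*Step 4: for $k\ge2$, $S$ decays away from the diagonal.* Let $\phi(t)$ be the supremum of $|S(P)|$ over products with gap $t$. Use (12) with $Q_1,Q_2$ inside the two half-spaces and with differences of an arbitrary order $M'\geq4$. Applying $S$ gives
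$$\phi(t)\le\tfrac12\phi(t-2R_0)+Ct^{3-M'}$$
for large $t$. Iterating, $\phi(t)=O(t^{3-M'})$. A product of large diameter has a gap proportional to its diameter, and $M'$ is arbitrary. Therefore
$$S(P)=O(t^{-\infty})\quad\text{uniformly over products of diameter at least }t.\tag{14}$$

Let $O_i$ be the open ball of radius $1/10$ about $(i,k+1-i,1,\dots,1)$, and put $O=O_1\times\dots\times O_k$. Consider lattice points $y=(y_1,\dots,y_k)\in tO$ with $t$ large. For fixed $x$ and $i\ne j$, the point $y_i$ is at distance at least $t/2$ from the box spanned by $x$ and $y_j$. The box spanned by $y_i$ and $y_j$ is at distance at least $t/2$ from the origin.

For fixed $x_1,\dots,x_k$ define the tensor
$$S_y(x_1,\dots,x_k)=S\big(u^{y_1}(x_1)\otimes\dots\otimes u^{y_k}(x_k)\big).$$
By Claim 7(i) and (14), moving one $y_i$ to a neighbor changes it by $O(t^{-\infty})$. Points of $tO$ and $t'O$, with $t\le t'\le2t$, can be joined by $O(t)$ such moves while keeping the separations above. Hence there is a limit $S_\infty$ with $S_y=S_\infty+O(t^{-\infty})$.

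Basic forms vanish on $\mathcal N$, so each $S(P)$ is a fixed linear combination of entries of $S_y$. It remains to show that $S_\infty=0$.

*Step 5: probing with distant edges.* Fix a contrast $a$ and put $b_i=\delta_{y_i+\mathbf e_1}-\delta_{y_i}$. Consider the list consisting of $k$ copies of $a$ together with $b_1,\dots,b_k$. By Step 2, $S$ annihilates its sum over pairings.

A pairing that contains some $(b_i,b_j)$ also contains $(a,a)$, so it contributes $O(t^{-\infty})$ by Claim 7(i) and (14). Each of the other $k!$ pairings gives $\prod_i\dot D(a,b_i)$. Evaluate the $i$th factor by the second line of (1), with $u^{y_i}$ in place of $u$. The part supported on $b_i$ is a combination of basic forms at $y_i$, so any term containing it also contributes $O(t^{-\infty})$. We conclude that
$$\Psi(y):=\sum_{x_1,\dots,x_k}S_\infty(x_1,\dots,x_k)\cdot\bigotimes_{i=1}^ka(x_i)\big[G(x_i-y_i-\mathbf e_1)-G(x_i-y_i)\big]$$
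is $O(t^{-\infty})$ at the lattice points of $tO$.

This is a finite sum. Since $G$ is analytic and homogeneous, for large $t$ there is an expansion
$$\Psi(t\omega)=t^{k(2H-1)}\sum_{j\ge0}t^{-j}\psi_j(\omega),$$
uniformly convergent for $\omega\in O$, with continuous coefficients. The rescaled lattice points become dense in $O$, so the $\psi_j$ vanish one after another. Thus $\Psi$ vanishes on an open set. Because $d\ge2$, the complement of a finite set in $\mathbb R^d$ is connected. By analytic continuation, $\Psi$ vanishes whenever each $y_i$ avoids the finitely many singular points.

The coordinates of the translates $y\mapsto G(x-y)$, $x\in\mathbb Z^d$, are linearly independent. Indeed, if a finite sum $\sum_xc_x\cdot G(x-y)$ vanishes, then each $c_x\cdot G$ extends analytically across the origin. Being homogeneous of degree in $(-1,1)$, it is constant, and being odd, it is zero. Hence $c_x=0$.

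The same independence holds for the differences of translates in direction $\mathbf e_1$, since a finitely supported sequence that is constant in that direction vanishes. It then holds for their tensor products. Therefore $S_\infty=0$ whenever all the $x_i$ lie in the support of $a$. Since $a$ is arbitrary, $S_\infty=0$, and the induction is complete. ∎

*Proof of Corollary 1.* Apply Claim 4, with $M=4$ and $\kappa=1/2$, to each product in an optimal representation of $P$. Then apply it to the error, and continue for $i$ rounds. The weights form a geometric series, and each round enlarges the cube by $R$. Finally, expand the $4$-differences into edges.

For uniformity under Assumption 3, use the variable $v=A^Tu$. The basic forms then do not depend on $A$, and $G$ is replaced by a fixed multiple of $|Ah|^{2H-2}h$. The proof of (11) shows that $\dot D(a,b)$ depends continuously on $A$, in the sense of weight, uniformly over pairs of $4$-differences. Combinations with error $1/4$ at $A$ therefore have error at most $1/2$ at all nearby matrices. Compactness of $\mathcal A$ finishes the proof. ∎
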